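# Optimal Larger-Than-Memory Subset Selection With Pairwise Submodular Functions in O(log log k) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset selected from a very large dataset may itself exceed the memory of every machine. Böther et al. (2025) address this setting for pairwise submodular functions. Their approximate bounding algorithm, completed by centralized greedy, has a probabilistic guarantee of $1/(2(1+\gamma(1-p^2)))$, where $\gamma$ bounds the ratio of maximum to minimum utility and $p$ is a sampling rate. We improve the guarantee to $1-\lambda(1-1/\gamma)-\varepsilon$, where $\lambda\approx0.071$ is an explicit Gaussian constant. Our algorithm selects $k$ out of $n$ points in $O(\log\log k)$ rounds, with $O(n^\delta)$ memory per machine, almost linear total memory, and no centralized phase. Under the Unique Games Conjecture, the ratio is optimal for every $\gamma$, even among centralized algorithms. The match is exact because we give an analytic proof of a rounding inequality that was supported only numerically. We also show that the original algorithm always achieves $\gamma/(2\gamma-1)>1/2$.

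## 1 Introduction

Training on a well-chosen subset of a dataset can save much of the cost of training. A common objective rewards the utility of each selected point and penalizes similar pairs. When the subset has billions of points, the selection has to be both computed and stored across many machines.

Böther et al. (2025) propose *bounding* for this task: points are accepted or discarded by comparing estimates of their marginal utility. Their main result, Theorem 4.6, assumes that each point's maximum utility is at most $\gamma$ times its minimum utility. If neighbors are sampled at rate $p$ and centralized greedy completes the subset, it gives

$$f(S)\ \ge\ \frac{\mathrm{OPT}}{2\,(1+\gamma(1-p^2))}.\tag{1}$$

The probability of success depends on the minimum degree and on the range of the similarities. The ratio never exceeds $1/2$.

We determine the best ratio under the same assumption on the utilities, and attain it without a central machine. Write $c=1-1/\gamma$. Our contributions are as follows.

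- We give a distributed algorithm with ratio $1-\lambda c-\varepsilon$, where $\lambda\approx 0.071$. It takes $O(\log\log k)$ rounds and needs no condition on degrees or on the range of similarities (Theorem 4.5). For $k\le n/2$ it also covers non-monotone objectives up to cardinality-constrained Max-Cut.
- We show that beating $1-\lambda c$ is Unique-Games-hard for every $c>0$ in this range (Theorem 3.3). A sharp rounding inequality (Theorem 3.2) makes the two constants identical.
- We replace (1) by the deterministic guarantee $1/(1+c)$ for the unchanged bounding algorithm (Theorem 4.1), and show that no sampling rule makes that algorithm optimal.

## 2 Prior Work

**Submodular subset selection.** For monotone submodular functions of curvature $c$, greedy achieves $(1-e^{-c})/c$ (Conforti & Cornuéjols, 1984). The best ratio with value queries is $1-c/e$ (Sviridenko et al., 2017).

Monotone pairwise functions are Max $k$-Vertex Cover instances with self-loops, so more is possible for them. Raghavendra & Tan (2012) round the Lasserre hierarchy, and Manurangsi (2019) extends their algorithm to all $k$ by keeping only $O(k/\varepsilon)$ vertices. Makarychev et al. (2025) do the same for Max-Cut. Austrin & Stanković (2019) evaluate the two ratios as about $0.929$ and $0.858$, and prove Unique Games hardness at constants that agree with these numerically. A proof of the Unique Games Conjecture has recently been announced (OpenAI, 2026).

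**Distributed algorithms.** Partition-based methods gather the solution on one machine (Mirzasoleiman et al., 2016). For maximum coverage, Bui & Vu (2024) obtain $1-1/e-\varepsilon$ in constantly many rounds when $k$ is a constant fraction of the number of sets. Their machines have memory near-linear in the universe size, which here is the size of the graph. The semidefinite solver of Arora & Kale (2016) can be parallelized, but it uses logarithmically many successive matrix exponentials.

*Table 1: Guarantees for monotone pairwise functions, omitting $\varepsilon$.*

| work | ratio | at $\gamma=2$ | centralized phase |
|---|---|---|---|
| Böther et al. | Equation (1) | at most 0.5 | yes |
| Sviridenko et al. | $1-c/e$ | 0.816 | yes |
| Raghavendra & Tan; Manurangsi | about 0.929 | 0.929 | yes |
| this paper | $1-\lambda c$ | 0.965 | no |

**Limitations of prior methods.** The best known ratio requires a centralized semidefinite hierarchy, and its optimality rests on a numerical minimization. We know of no earlier algorithm that attains it in sublogarithmically many rounds with strongly sublinear memory per machine.

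## 3 Centralized Subset Selection

Let $(V,E)$ be a simple graph with $n$ points and $m$ edges, utilities $u(v)\ge0$, and weights $w(v,v')\ge0$. In the notation of Böther et al., $w=(\beta/\alpha)s$, and we divide the objective by $\alpha$. Let $w(S)$ be the weight inside $S$, let $w(A,B)$ be the weight between disjoint sets, and let $d(v)$ be the weighted degree. We extend $u$ and $d$ additively and put

$$f(S)=u(S)-w(S),\qquad \mathrm{OPT}=\max_{|S|=k}f(S).$$

Let $U\ge\mathrm{OPT}$ be the sum of the $k$ largest utilities. We assume $U>0$.

**Definition 3.1 (Curvature).** An instance has *curvature at most $c$* if $d(v)\le c\,u(v)$ for all $v$. It is *admissible* if $c\le1$, or if $c\le2$ and $k\le n/2$.

Before bounding starts, the maximum and minimum utilities of $v$ are $u(v)$ and $u(v)-d(v)$. The assumption behind (1) is therefore curvature at most $c=1-1/\gamma$. The function is monotone for $c\le1$, and $u=d/2$ gives half the cut function.

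For $c\le2$ we have

$$\operatorname{cut}(S)=d(S)-2w(S)\le c\,f(S).\tag{2}$$

Admissible instances also satisfy

$$\mathrm{OPT}\ge U/4.\tag{3}$$

Indeed, for $c\le1$ the $k$ points of highest utility have value at least $U/2$. Otherwise, let $T$ consist of the top $2k$ points. A random half of $T$ has expected value at least $u(T)/2-w(T)/4\ge u(T)/4$.

**The optimal ratio.** Let $\Phi$ be the standard normal distribution function. For standard normals $G,G'$ with correlation $\rho$, define

$$\Gamma_\rho(p,q)=\Pr[G\le\Phi^{-1}(p),\ G'\le\Phi^{-1}(q)],\qquad 
\lambda=\sup_{0<q<1/2}\frac{\Gamma_{-q/(1-q)}(q,q)}{2q}.$$

The computation of Austrin & Stanković gives $\lambda\approx0.071$, attained at $q\approx0.365$. Our proofs use only $0.06\le\lambda\le1/4$, which we establish in Appendix A.

**Theorem 3.2.** *Let $p,q\in(0,1)$, $\rho\in[-1,1]$ and $r=pq+\rho\sqrt{p(1-p)q(1-q)}$. If $r\ge\max(0,p+q-1)$, then*

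$$\Gamma_\rho(p,q)\le r+\lambda\,(p+q-2r).$$

Thus, when two points are rounded by Gaussian thresholds, their joint selection probability exceeds its relaxed value $r$ by at most $\lambda$ times the relaxed cut value. It follows that the Raghavendra–Tan ratios and the Austrin–Stanković hardness constants coincide: they equal $1-\lambda$ for vertex cover and $1-2\lambda$ for cut.

**Theorem 3.3.** *Assume the Unique Games Conjecture. For every fixed $c\in(0,2]$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $1-\lambda c+\varepsilon$ on instances of curvature at most $c$ with $k\le n/2$.*

The proofs are in Appendices A and B. The second adapts the reduction of Austrin & Stanković.

## 4 Distributed Submodular Subset Selection

We use the massively parallel computation model. Each machine stores $O(n^\delta)$ words and can send and receive that many in a round. Input and output are distributed. Real arithmetic and sampling from standard distributions have unit cost.

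We first revisit approximate bounding (Section 4.1). Our algorithm then has three components: a reduction to bounded degree (Section 4.2), a spectral subroutine (Section 4.3), and a descent that calls this subroutine constantly many times (Section 4.4). Section 4.5 combines them.

### 4.1 Approximate Bounding

Bounding maintains a selected set $S'$, a set of undecided points, and a residual budget $j=k-|S'|$. Let $U_{\max}(v)=u(v)-w(v,S')$. The estimate $U_{\exp}(v)\le U_{\max}(v)$ also subtracts the weights to a sample of undecided neighbors.

*Shrink* discards $v$ if $U_{\max}(v)$ is below the $j$-th largest $U_{\exp}$. *Grow* selects $v$ if $U_{\exp}(v)$ exceeds the $j$-th largest $U_{\max}$. At the end, greedy repeatedly selects an undecided point of largest $U_{\max}$.

**Theorem 4.1.** *If the curvature is at most $c\le1$, then for every outcome of the sampling the output satisfies $f(S)\ge U/(1+c)\ge\mathrm{OPT}/(1+c)$.*

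The proof is in Appendix C. Since $1/(1+c)=\gamma/(2\gamma-1)>1/2$, this improves (1) for all $\gamma$ and $p$.

No sampling rule can guarantee more than $1-c/4$. Take a three-point path with utilities $1,1+\varepsilon,1$, edge weights $c/2$, and $k=2$. While $S'$ is empty, nothing can be discarded and only the middle point can be selected. The output has value $2+\varepsilon-c/2$, whereas the endpoints have value $2$.

### 4.2 Shrinking and Sparsifying

We combine the kernel idea of Manurangsi (2019) with degree reduction by copying and sampling (Trevisan, 2001).

**Algorithm 1: Sparsify$(\varepsilon)$**

1. Scale the instance so that $U=k$. Keep the set $K$ of the $\min(n,k+\lceil k/\varepsilon\rceil)$ points of highest utility.
2. Replace $v\in K$ by $n_v=\max(1,\lceil u(v)\rceil)$ copies. A copy $i$ has size $a_i=1/n_v$ and utility $b_i=u(v)/n_v$. Add isolated points with $a_i=b_i=0$ until the number $M$ of points is a square.
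3. Let $L=\lceil200/\varepsilon^4\rceil$. For each edge $vv'$ inside $K$, create $\mathrm{Poisson}(Lw(v,v'))$ edges of weight $1/L$, each between independent uniform copies of $v$ and $v'$. Abort if their total number exceeds $2LM$.
4. Delete all edges at copies of degree above $4L$. Call the resulting weights $\omega_{ij}$.

Points outside the top $k$ have utility at most $1$, so $k\le M=O(k/\varepsilon)$. All weighted degrees are now at most $4$. For $x\in\{0,1\}^M$, put

$$g(x)=\sum_i b_ix_i-\sum_{i<j}\omega_{ij}x_ix_j,\qquad \partial(x)=\sum_{i<j}\omega_{ij}(x_i+x_j-2x_ix_j).$$

Define $\bar g$ and $\bar\partial$ in the same way from the unsampled weights $\bar\omega_{ij}=w(v,v')/(n_vn_{v'})$, where $i,j$ are copies of $v,v'$.

**Lemma 4.2.** *Let $c\le2$. Some $k$-set $T\subseteq K$ has $f(T)\ge\mathrm{OPT}-3\varepsilon k$. With probability at least $1/2$, Algorithm 1 does not abort, and both $|g-\bar g|$ and $|\partial-\bar\partial|$ are at most $2\varepsilon^2M$ everywhere.*

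### 4.3 Pruned Power Iteration

We need to compete with $\max_{z\in[-1,1]^M}z^\top Az$ for a sparse matrix $A$. A top eigenvector is unsuitable because it may be concentrated on a few points. Removing such points is a familiar idea in spectral partitioning (Trevisan, 2009; Orecchia & Vishnoi, 2011). To keep the depth logarithmic, we remove them during a single power iteration, without restarting. As in Arora & Kale (2016), matrices are stored through random projections.

**Algorithm 2: Prune$(A,\eta)$**

Let $N=O_\eta(\log M)$ be the least integer with $(1+\eta^2/32)^N>2M$. Run steps 1–3 for each multiple $\tau$ of $\eta$ in $[0,1-\eta]$.

1. Put $B=I+\frac\eta8\big(A-(\tau+\frac\eta4)I\big)$ and $Y_0=I/\sqrt M$. Draw independent $M\times\lceil\log^2M\rceil$ Gaussian matrices $G_0,\dots,G_N$, scaled so that $\mathbb E\,G_tG_t^\top=I$.
2. For $t=0,\dots,N$, let $V_{t+1}=\{i:\sum_{s\le t}\|(Y_sG_s)_i\|^2\le1\}$, where the subscript $i$ denotes a row. Let $P_{t+1}$ be the coordinate projection onto $V_{t+1}$. Put $Z_t=P_{t+1}Y_t$ and $Y_{t+1}=BZ_t$.
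3. Let $\hat X=\sum_{t<N}(Z_tG_t)(Z_tG_t)^\top$. If $\operatorname{tr}\hat X\ge\eta M/20$, record $M\hat X/\operatorname{tr}\hat X$.

Among $0$ and the recorded matrices, return the $X$ that maximizes $\langle A,X\rangle$.

Only the products $Y_tG_s$ are stored, and $X$ is returned as the Gram matrix of vectors of dimension $O_\eta(\log^3M)$.

**Lemma 4.3.** *Let $A$ be symmetric with absolute row sums at most $1$, let $\eta\in(0,1)$, and let $M$ be large in terms of $\eta$. The output always satisfies $X\succeq0$ and $X_{ii}\le20/\eta$. With probability at least $1/2$,*

$$\langle A,X\rangle\ge\max_{z\in[-1,1]^M}z^\top Az-3\eta M.$$

### 4.4 Moment Descent

We search for selection probabilities $\mu\in[0,1]^M$ and a covariance matrix $\Sigma\succeq0$. Most correlations must be small, so that the rounded set has a predictable size. Raghavendra & Tan achieve this by conditioning in the Lasserre hierarchy. We use Frank–Wolfe steps on $\Sigma$ (Hazan, 2008), together with updates of $\mu$ in the style of boosting proofs of weak regularity (Trevisan et al., 2009).

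Fix $\xi\in(0,1)$. Let $H$ be a symmetric stochastic matrix with $\|H-\mathbf{11}^\top/M\|\le\nu$ and $O_\nu(1)$ nonzero entries per row. The constant $\nu=\nu(\xi)\le\xi$ is chosen in Appendix F. A power of the lazy walk on the expander of Gabber & Galil (1981) has these properties. We write $\mathbb E_H$ for the average over ordered pairs with weights $H_{ij}/M$.

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. For a target $h_0$, define

$$h(\mu,Q)=\frac1M\Big[\sum_ib_i\mu_i-\sum_{i<j}\omega_{ij}\big(Q_{ij}+\lambda(\mu_i+\mu_j-2Q_{ij})\big)\Big],$$

$$F(\mu,Q)=\psi\big(h_0-h(\mu,Q)\big)+\frac1M\sum_i\psi(Q_{ii}-\mu_i)+\frac1M\sum_{i<j}\omega_{ij}\big[\psi(-Q_{ij})+\psi(\mu_i+\mu_j-1-Q_{ij})\big],$$

$$\Psi(\mu,\Sigma)=F(\mu,\mu\mu^\top+\Sigma)+\mathbb E_H\,\psi(\Sigma_{ij}).$$

At $Q=\mu\mu^\top+\Sigma$, write the partial gradients of $F$ in $\mu$ and $Q$ as $\ell/M$ and $A_F/M$, with $A_F$ symmetric. Put

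$$(A_H)_{ij}=H_{ij}\psi'(\Sigma_{ij}),\qquad A=-A_F-A_H,\qquad \phi=\ell+2A_F\mu.$$

Since $0\le\psi'\le1$, the entries of $\ell$ and the absolute row sums of $A_F$ are at most $7$ in magnitude. Hence $A$ has absolute row sums at most $8$, and $\|\phi\|_\infty\le21$. Set $R=960/\xi$, $\theta=\xi/(224R^2)$ and $\zeta=\xi/21$.

**Algorithm 3: Descend$(\xi)$**

1. Choose $h_0$ uniformly among the multiples of $\xi$ in $[-3,1]$. Start from $\mu=0$ and $\Sigma=0$.
2. Choose a number of moves uniformly from $\{0,\dots,N_0\}$, for a sufficiently large constant $N_0(\xi)$. Each move is chosen uniformly from four options.
   - *One covariance move:* set $\Sigma\gets(1-\theta)\Sigma+\theta\,\mathrm{Prune}(A/8,\xi/48)$.
   - *Three mean moves:* let $v$ be $\phi/21$, or $a$, or $(\psi'(\Sigma_{ij}))_i$ for a uniform $j$. With a random sign, set $\mu\gets\mu\pm\zeta v$ and clip it to $[0,1]^M$. Reset $\Sigma\gets0$.
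3. Let $y_i$ be the Gram vectors of $\Sigma$, and let $\sigma_i^2=\mu_i(1-\mu_i)$. Obtain $y_i'$ by shortening $y_i$ to length $\sigma_i$ if it is longer. Draw a standard Gaussian vector $G$ and independent standard normals $\chi_i$. Return $\hat x$, where
$$\hat x_i=\mathbf 1\Big[\langle y_i',G\rangle+\sqrt{\sigma_i^2-\|y'_i\|^2}\,\chi_i\le\sigma_i\Phi^{-1}(\mu_i)\Big],$$
and $\hat x_i=\mu_i$ if $\sigma_i=0$.

Step 3 is the bias-preserving rounding of Raghavendra & Tan.

**Lemma 4.4.** *Let $M$ be large in terms of $\xi$, and fix any $x\in\{0,1\}^M$. With probability at least $p_0(\xi)>0$, step 2 ends in a state from which the rounding satisfies*

$$\mathbb E\,g(\hat x)\ge g(x)-\lambda\,\partial(x)-O(\xi^{1/4})M,\qquad \mathbb E\,|a^\top(\hat x-x)|=O(\xi^{1/8})M.$$

*The implied constants are absolute.*

Lemmas 4.2–4.4 are proved in Appendices D–F.

### 4.5 Theoretical Analysis of the Full Algorithm

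A *trial* runs Sparsify$(\varepsilon)$ and then Descend$(\varepsilon^{16})$. Each $v\in K$ independently picks a uniform copy $i$ and joins a set $S_0$ if $\hat x_i=1$. The trial then corrects the size to $k$, by deleting the members of lowest utility or adding the non-members in $V$ of lowest utility. We run $O_\varepsilon(\log n)$ trials in parallel and return the best set.

**Theorem 4.5.** *Fix $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that, on every admissible instance of curvature at most $c$, returns with probability at least $1-1/n$ a set $S$ of size $k$ with*

$$f(S)\ge(1-\lambda c-\varepsilon)\,\mathrm{OPT}.$$

*It uses $O(\log\log(k+2))$ rounds, $O(n^\delta)$ words per machine, and $(m+n)^{1+o(1)}$ total memory and work.*

Under the assumption of (1), the ratio is $1-\lambda(1-1/\gamma)-\varepsilon$. The algorithm does not need to know $\gamma$. Theorem 3.3 shows that a central machine would not allow a better ratio in polynomial time. We prove the ratio in Appendix G and the resource bounds next.

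## 5 Implementing Descent and Scoring

Sorting, prefix sums, aggregation and broadcast take $O(1/\delta)$ rounds (Goodrich et al., 2011), and joins reduce to sorting. These operations implement Algorithm 1, the size correction and the scoring of a trial in constantly many rounds and $O_\varepsilon(m+n)$ memory. The weights $\bar\omega$ are never materialized.

Algorithm 3 works on $M=O_\varepsilon(k)$ points. The union of the supports of $\omega$ and $H$ is a graph of constant maximum degree $\Delta$. Point $i$ stores $\mu_i$ and $y_i$. A covariance move concatenates scaled vectors, so the dimension stays $O_\varepsilon(\log^3M)$. Computing $A$ and $\phi$ takes one exchange between neighbors and one global sum. Mean moves and rounding additionally broadcast at most one short vector.

It remains to implement the constantly many calls to Algorithm 2. At time $t$, point $i$ holds its rows of $Y_tG_s$ for all $s$, its running sum, and its output so far. From these it decides whether it belongs to $V_{t+1}$. One exchange with its neighbors then gives its rows of $Y_{t+1}G_s$. So step 2 consists of $O_\varepsilon(\log k)$ local steps with no global communication.

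We compress these steps by graph exponentiation (Lenzen & Wattenhofer, 2010). By repeated doubling, every point collects its radius-$r$ ball, of size $\Delta^{O(r)}$, in $O(\log r)$ rounds. One join then fetches the states in the ball, which suffices to simulate $r$ steps. For $r=\lceil\log k/\log\log k\rceil$, the balls have size $k^{o(1)}$ and the number of rounds is

$$O\big(\log r+(\log k)/r\big)=O(\log\log k).$$

The parallel trials multiply memory and work by $O_\varepsilon(\log n)$, which gives the stated bounds.

## 6 Discussion

For pairwise submodular functions, the optimal centralized ratio can be attained on machines far too small to hold the subset. The result is asymptotic. Its constants are exponentially large in $1/\varepsilon$ or worse, and we report no experiments. Theorem 4.1, in contrast, applies to the existing algorithm at no extra cost. It remains open whether polynomial dependence on $1/\varepsilon$ is possible, and whether the optimal ratio requires a growing number of rounds.

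## A The Rounding Inequality

We prove Theorem 3.2. Notation in this appendix is local. Put $a=\Phi^{-1}(p)$, $b=\Phi^{-1}(q)$ and $\sigma=\sqrt{p(1-p)q(1-q)}$. Plackett's classical identity states that

$$\Gamma_\rho(p,q)=pq+\int_0^\rho\varphi_t(a,b)\,dt,\qquad 
\varphi_t(a,b)=\frac{\exp\big(-\frac{(a+b)^2}{4(1+t)}-\frac{(a-b)^2}{4(1-t)}\big)}{2\pi\sqrt{1-t^2}}.$$

In particular, $\Gamma_\rho$ increases with $\rho$. Gebelein's inequality states that functions of two $\rho$-correlated normals have correlation at most $|\rho|$. Together these facts give

$$\Gamma_\rho(p,q)-pq\le(\rho\sigma)^+.\tag{4}$$

This shows $\lambda\le1/4$. It also proves the theorem for $\rho\ge0$, because $p+q-2r\ge2\sigma(1-\rho)\ge0$. From now on, let $\rho=-\tau<0$.

**Change of variables.** Write $\log\frac p{1-p}=s+d$ and $\log\frac q{1-q}=s-d$. Then

$$\sigma=\frac1{2(\cosh s+\cosh d)},\qquad r=\sigma(e^s-\tau),$$
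$$1-p-q+r=\sigma(e^{-s}-\tau),\qquad p+q-2r=2\sigma(\cosh d+\tau).$$

The hypothesis becomes $\tau\le e^{-|s|}$. Define $J(s,d)=\sigma^{-1}\int_0^\tau\varphi_{-t}(a,b)\,dt$, so that $\Gamma_\rho(p,q)-r=\sigma(\tau-J(s,d))$. We have to prove

$$J(s,d)\ge J_*-2\lambda(\cosh d-1),\qquad\text{where } J_*=\tau-2\lambda(1+\tau).\tag{5}$$

Plackett's identity at correlation $1$ gives

$$W(z):=\Phi(z)\Phi(-z)=\int_0^1\frac{e^{-z^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt.$$

Hence $e^{z^2}W(z)$ increases with $|z|$, while $e^{z^2/2}W(z)$ decreases with $|z|$.

The function $D(x)=\Phi^{-1}(1/(1+e^{-x}))$ is odd and increasing, with $D'=\sqrt{2\pi}\,e^{D^2/2}W(D)$. So $D'$ decreases with $|x|$, from $D'(0)=\sqrt{\pi/8}$. For $s,d\ge0$, the sum $D(s+d)+D(s-d)$ is therefore nonnegative and nonincreasing in $d$. With $z=D(s)$, symmetry gives for all $s,d$

$$|a+b|\le2|z|,\qquad (a-b)^2\le\pi d^2/2.\tag{6}$$

**Equal marginals.** We have $J(s,0)=\int_0^\tau j(t)\,dt$, where

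$$j(t)=\frac{e^{-z^2t/(1-t)}}{2\pi\sqrt{1-t^2}\;e^{z^2}W(z)}.$$

This decreases with $|z|$, so $j(t)\le2/(\pi\sqrt{1-t^2})$ and $J(s,0)\ge J(\log\tau,0)$.

If $\tau<1$, the point $(s,d)=(\log\tau,0)$ has $p=q=\tau/(1+\tau)$ and $r=0$. There, (5) holds by the definition of $\lambda$. If $\tau=1$, then $J(0,0)=1\ge J_*$. Thus $J(s,0)\ge J_*$ whenever $\tau\le e^{-|s|}$.

The special case $s=0$, $\tau=1/\sqrt2$ reads $1/2\ge\tau-2\lambda(1+\tau)$, which yields $\lambda\ge0.06$. Consequently $J_*\le0.76$ for every $\tau\le1$.

**Unequal marginals.** We may assume $J_*>0$. Put $y=d^2$ and $\kappa=\tau/(1+\tau)^2\le1/4$. From $\tau\le e^{-|s|}$ we get $\cosh^{-2}(s/2)\ge4\kappa$. Bernoulli's inequality and $\log\cosh x\ge x^2/2-x^4/12$ give

$$\frac{\cosh s+\cosh d}{\cosh s+1}\ge1+4\kappa\sinh^2(d/2)\ge\cosh^{8\kappa}(d/2)\ge e^{\kappa y-\kappa y^2/24}.$$

Combining this with (6),

$$J(s,d)\ge\int_0^\tau j(t)\exp\Big(-\Big(\frac{\pi}{8(1+t)}-\kappa\Big)y-\frac{\kappa y^2}{24}\Big)dt.$$

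Scale $j$ down so that its integral equals $J_*$, and apply $e^{-x}\ge1-x$. Since $\kappa J_*/24<0.008$, we obtain

$$J(s,d)\ge J_*-Cy-0.008y^2,\qquad C=\int_0^\tau\frac2{\pi\sqrt{1-t^2}}\Big(\frac\pi{8(1+t)}-\kappa\Big)^+dt.$$

The last integrand is supported on an interval $[0,t_0]$ with $t_0\le\tau$ and $\frac\pi{8(1+t_0)}\ge\kappa\ge\frac{t_0}{(1+t_0)^2}$. Hence $x=t_0/(1+t_0)$ satisfies $x\le\pi/8<\sqrt2-1$. In this range $1-\sqrt{1-2x}\le x+x^2$. Integrating, and using $\arcsin t_0\ge t_0$,

$$C=\frac{1-\sqrt{1-2x}}4-\frac{2\kappa}\pi\arcsin t_0\le\frac{x+x^2}4-\frac{2x^2}\pi\le\frac1{64(2/\pi-1/4)}<0.041.$$

Finally, $2\lambda(\cosh d-1)\ge0.06\,(y+y^2/12+y^3/360)$. The right side exceeds $0.041y+0.008y^2$ by

$$y\Big(0.0055+\frac{(y-9)^2}{6000}\Big)\ge0.$$

This proves (5). ∎

We also need a version without the hypothesis on $r$. If $r<r_0=\max(0,p+q-1)$, increase $\rho$ until $r=r_0$ and apply the theorem there. By monotonicity of $\Gamma_\rho$, for every $\rho\in[-1,1]$,

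$$\Gamma_\rho(p,q)\le r+\lambda(p+q-2r)+(-r)^++(p+q-1-r)^+.\tag{7}$$

## B Hardness at Every Curvature

We prove Theorem 3.3. Fix a rational $q\in(0,1/2)$, let $\rho=-q/(1-q)$, and let $\eta>0$. We use Theorem 3.1 of Austrin & Stanković (2019), with the edge weights written as a distribution. It produces a symmetric probability distribution $P$ on pairs of vertices, with marginal $\pi$, for which it is Unique-Games-hard to distinguish two cases:

- **Yes:** some set $T$ has $\pi(T)=q$ and $P(T\times T)\le\eta$.
- **No:** every set $T$ has $P(T\times T)\ge\Gamma_\rho(\pi(T),\pi(T))-\eta$.

In their construction, $\pi$ is the product of a uniform distribution and a $q$-biased measure on a cube of constant dimension. So there is a polynomially bounded $n$ for which $qn$ and all $n\pi_i$ are integers.

Replace vertex $i$ by $n\pi_i$ points of utility $1-cP_{ii}/(2\pi_i)$. For $i\ne j$, join every point of $i$ to every point of $j$ with weight $cP_{ij}/(n\pi_i\pi_j)$. A point of $i$ has weighted degree $c(1-P_{ii}/\pi_i)$, which is at most $c$ times its utility because $c\le2$. Set $k=qn$.

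Suppose a $k$-set $S$ contains a fraction $x_i$ of the points of $i$. Let $T$ contain each $i$ independently with probability $x_i$. Then $\mathbb E\,\pi(T)=q$ and

$$\frac{f(S)}n=q-\frac c2\Big(\sum_iP_{ii}x_i+\sum_{i\ne j}P_{ij}x_ix_j\Big)=q-\frac c2\,\mathbb E\,P(T\times T).$$

In the Yes case, $\mathrm{OPT}/n\ge q-\eta$. The function $t\mapsto\Gamma_\rho(t,t)$ is convex, since its derivative $2\Phi\big(\Phi^{-1}(t)\sqrt{(1-\rho)/(1+\rho)}\big)$ increases. In the No case, Jensen's inequality therefore gives $\mathrm{OPT}/n\le q-\frac c2\Gamma_\rho(q,q)+\eta$. It remains to choose $q$ so that $\Gamma_\rho(q,q)/(2q)$ is close to $\lambda$, and then $\eta$ small. ∎

## C Analysis of Approximate Bounding

We prove Theorem 4.1. Let $T$ be a set of $j$ undecided points of largest $U_{\max}$, and let $\Pi=\sum_{v\in T}U_{\max}(v)$. Initially $\Pi=U$, and finally $\Pi=0$.

Since $U_{\exp}\le U_{\max}$, Shrink never discards a point of $T$, so it leaves $\Pi$ unchanged. For the same reason Grow selects a set $B\subseteq T$, and in particular never exceeds the budget. A greedy step also selects a subset of $T$, if ties in the choice of $T$ are broken accordingly.

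After $B$ is selected, $T\setminus B$ is a candidate for the new $T$. Hence $\Pi$ drops by at most

$$u(B)-w(B,S')+w(B,T\setminus B)\le u(B)+d(B)-2w(B,S')-2w(B).$$

Summing over all steps and using $c\le1$ gives

$$U\le u(S)+d(S)-2w(S)\le(1+c)f(S).\qquad∎$$

## D Analysis of Sparsification

We prove Lemma 4.2. Let $S^*$ be optimal, and assume $K\ne V$, as otherwise the first claim is trivial. Replace $S^*\setminus K$ by a uniform subset $B\subseteq K\setminus S^*$ of the same size. This does not decrease the total utility. Each candidate is chosen with probability $\pi\le\varepsilon$, so

$$\mathbb E\,w(B,S^*\cap K)\le\varepsilon\,d(S^*)\le2\varepsilon U,\qquad 
\mathbb E\,w(B)\le\pi^2u(K\setminus S^*)=\pi\,\mathbb E\,u(B)\le\varepsilon U.$$

As $U=k$, this proves the first claim.

Under $\bar\omega$, every copy has weighted degree at most $2$. For a fixed $x$, the number of sampled edges inside $x$ is thus Poisson with mean at most $LM$, and so is the number cut by $x$. Each deviates from its mean by more than $\varepsilon^2LM$ with probability at most $2e^{-\varepsilon^4LM/4}\le2e^{-50M}$. A union bound covers all $x$. The case $x=\mathbf 1$ rules out aborting.

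The sampled degree $D$ of a copy is Poisson with mean at most $2L$. Hence

$$\mathbb E\big[D\,\mathbf 1[D>4L]\big]\le2\,\mathbb E|D-\mathbb ED|\le2\sqrt{2L}.$$

The expected deleted weight is at most $2M\sqrt{2/L}\le\varepsilon^2M/5$. By Markov's inequality, the deleted weight is at most $\varepsilon^2M$ with probability at least $4/5$. The two events together give the second claim. ∎

## E Analysis of Pruned Power Iteration

We prove Lemma 4.3. The pruning rule gives $\hat X_{ii}\le1$, which implies the bound on the diagonal of the output.

Let $z$ attain the maximum. If $z^\top Az<\eta M$, the zero matrix suffices. Otherwise consider the run with $\tau+\eta\le z^\top Az/M<\tau+2\eta$. Since $\|A-(\tau+\eta/4)I\|\le2$, we have

$$B\succeq0,\qquad\|B\|^2\le2,\qquad B^2-I\preceq\tfrac\eta4(A-\tau I).\tag{8}$$

The matrix $Y_t$ depends only on $G_0,\dots,G_{t-1}$, so it is independent of $G_t$. By the Johnson–Lindenstrauss lemma, the following holds with probability $1-o(1)$ as $M\to\infty$: for all $t$, multiplication by $G_t$ preserves all inner products of rows of $Y_t$, up to $o(1)$ times the product of their norms. Assume this event.

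Put $X^\circ=\sum_{t<N}Z_tZ_t^\top$. Then $X^\circ_{ii}\le2$ and $\|Z_N\|_F^2\le2M$. By Cauchy–Schwarz, all entries of $\hat X-X^\circ$ are $o(1)$.

**Many points are pruned.** Suppose that at most $\eta M/4$ points lie outside $V_{N+1}$. Then $v_{N+1}=P_{N+1}z$ satisfies $v_{N+1}^\top Av_{N+1}\ge(\tau+\eta/2)M$. Writing $\mathcal R(v)=v^\top Bv/\|v\|^2$, we get $\mathcal R(v_{N+1})\ge1+\eta^2/32$.

Now run the iteration backwards, setting $v_t=P_tBv_{t+1}$ for $t=N,\dots,1$. The sets $V_t$ are nested, so $v_{t+1}$ is supported on $V_t$. Thus $v_t=Cv_{t+1}$ for $C=P_tBP_t\succeq0$, and both vectors have the same Rayleigh quotient for $C$ as for $B$. Multiplying a vector by a positive semidefinite matrix does not decrease its Rayleigh quotient for that matrix. Therefore

$$\mathcal R(v_t)\ge\mathcal R(v_{t+1}),\qquad\|v_t\|\ge\mathcal R(v_{t+1})\,\|v_{t+1}\|.$$

It follows that $\|v_1\|>2M\|v_{N+1}\|$. But $Z_N^\top v_{N+1}=v_1/\sqrt M$, so $\|Z_N\|>2\sqrt M$. This contradicts $\|Z_N\|_F^2\le2M$.

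**The output has large value.** Each pruned point contributes at least $1/2$ to $\sum_{t\le N}\|Y_t\|_F^2$. Since $\|Y_0\|_F=1$, (8) gives

$$\eta M/8\le\sum_{t\le N}\|Y_t\|_F^2\le1+2\operatorname{tr}X^\circ.$$

For large $M$ this implies $\operatorname{tr}\hat X\ge\eta M/20$, so the run records a matrix. Using (8) again, together with $\|Z_t\|_F\le\|Y_t\|_F$,

$$\tfrac\eta4\langle A-\tau I,X^\circ\rangle\ge\sum_{t<N}\big(\|Y_{t+1}\|_F^2-\|Z_t\|_F^2\big)\ge-1.$$

Hence $\langle A,\hat X\rangle\ge\tau\operatorname{tr}\hat X-o(M)$. The recorded matrix has value at least $\tau M-o(M)\ge z^\top Az-3\eta M$. ∎

## F Analysis of Moment Descent

We prove Lemma 4.4. Throughout, $\Sigma\succeq0$ and $\Sigma_{ii}\le R$, by Lemma 4.3.

**Choice of the expander.** Let $\mathbb E_{i,j}$ denote the uniform average over all pairs. For every $C\succeq0$,

$$|\mathbb E_HC_{ij}-\mathbb E_{i,j}C_{ij}|\le\nu\operatorname{tr}C/M.\tag{9}$$

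Fix a polynomial $\sum_lc_ls^l$ within $\xi/8$ of $\psi'$ on $[-R,R]$. Choose $\nu\le\xi$ with $\nu\sum_l|c_l|R^l\le\xi/4$. For $z\in[-1,1]^M$, each matrix $((\Sigma_{ij})^lz_iz_j)_{ij}$ is positive semidefinite by the Schur product theorem. So (9) gives

$$\big|\mathbb E_H\psi'(\Sigma_{ij})z_iz_j-\mathbb E_{i,j}\psi'(\Sigma_{ij})z_iz_j\big|\le\xi/2.\tag{10}$$

**Some move makes progress.** With probability $\Omega(\xi)$ we have $h(x,xx^\top)-\xi\le h_0\le h(x,xx^\top)$. Assume this, so that $F(x,xx^\top)=0$. Put $z=x-\mu$. Call a state *final* if $\Psi\le3\xi$ and $|a^\top z|\le\xi M$.

The function $F$ is jointly convex, and $xx^\top-\mu\mu^\top=\mu z^\top+z\mu^\top+zz^\top$. Hence

$$0\ge F(\mu,\mu\mu^\top+\Sigma)+\frac1M\big(\phi^\top z+\langle A_F,zz^\top-\Sigma\rangle\big).$$

Convexity of $\psi$ also gives $\mathbb E_H\psi(\Sigma_{ij})\le\langle A_H,\Sigma\rangle/M$. Adding the two bounds,

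$$\Psi\le\frac{\langle A,zz^\top-\Sigma\rangle}M-\frac{\phi^\top z}M+\mathbb E_H\psi'(\Sigma_{ij})z_iz_j.$$

In a state that is not final, one of four cases therefore holds.

1. $\langle A,zz^\top-\Sigma\rangle>\xi M$. With probability at least $1/2$, Prune returns $X$ with $\langle A,X-\Sigma\rangle\ge\xi M/2$. The covariance move changes each argument of $\psi$ by at most $4R\theta$. The terms of $\Psi$ have total weight at most $7$, and $\psi'$ is $1$-Lipschitz. So $\Psi$ drops by at least $\theta\xi/2-56R^2\theta^2=\theta\xi/4$.
2. $-\phi^\top z>\xi M$. Then $v=\phi/21$ has $|v^\top z|\ge\zeta M$.
3. $|a^\top z|>\xi M$. Then $v=a$ has $|v^\top z|\ge\zeta M$.
4. $\mathbb E_H\psi'(\Sigma_{ij})z_iz_j>\xi$. By (10), the uniform average exceeds $\xi/2$. So for at least a $\xi/4$ fraction of the indices $j$, the vector $v=(\psi'(\Sigma_{ij}))_i$ has $|v^\top z|\ge\xi M/4\ge\zeta M$.

In cases 2–4 we have $\|v\|_\infty\le1$. The mean move with the right sign then lowers $\|x-\mu\|^2$ by at least $\zeta^2M$, since clipping cannot increase this distance.

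Thus, in every non-final state, the next move makes one of these two kinds of progress with probability at least $\xi/32$. Consider a run in which every move does so. It has at most $\zeta^{-2}$ mean moves. Since $\Psi\ge0$ and $\Psi(\mu,0)=O(1)$, it has at most $O(1/(\theta\xi))$ consecutive covariance moves. It therefore reaches a final state within some number $N_0(\xi)$ of moves. The number of moves is drawn independently, so the loop stops in a final state with probability at least $(\xi/32)^{N_0}/(N_0+1)$.

**Rounding a final state.** We have $s^+\le\sqrt{2\psi(s)}+\psi(s)$. By Cauchy–Schwarz, replacing $\psi(s)$ by $s^+$ throughout $\Psi$ gives a value of $O(\sqrt\xi)$. In particular, $e_i=(\Sigma_{ii}-\sigma_i^2)^+$ has average $O(\sqrt\xi)$.

Let $\Sigma'$ be the Gram matrix of the $y_i'$. Since $\|y_i-y_i'\|^2\le e_i$ and $\|y_i'\|\le1/2$,

$$|\Sigma_{ij}-\Sigma'_{ij}|\le\tfrac12\big(\sqrt{e_i}+\sqrt{e_j}+e_i+e_j\big).$$

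The row sums of $\omega$ and $H$ are at most $4$. With $Q'=\mu\mu^\top+\Sigma'$, each of the following is therefore at most $O(\xi^{1/4})$:

$$h_0-h(\mu,Q'),\qquad \mathbb E_H(\Sigma'_{ij})^+,\qquad\frac1M\sum_{i<j}\omega_{ij}\big[(-Q'_{ij})^++(\mu_i+\mu_j-1-Q'_{ij})^+\big].$$

The rounding has $\mathbb E\hat x_i=\mu_i$. For $i\ne j$, inequality (7) bounds $\mathbb E\hat x_i\hat x_j$, with $p=\mu_i$, $q=\mu_j$ and $r=Q'_{ij}$. If $\sigma_i\sigma_j=0$, the same bound holds because $\mathbb E\hat x_i\hat x_j=\mu_i\mu_j=Q'_{ij}$. Summing over the edges,

$$\mathbb E\,g(\hat x)\ge Mh_0-O(\xi^{1/4})M\ge g(x)-\lambda\,\partial(x)-O(\xi^{1/4})M.$$

By (4), $\operatorname{Cov}(\hat x_i,\hat x_j)\le(\Sigma'_{ij})^+$ for $i\ne j$. The diagonal has weight $\operatorname{tr}H/M\le\nu+1/M$ under $\mathbb E_H$. Applying (9) to the covariance matrix of $(a_i\hat x_i)_i$ gives

$$\operatorname{Var}(a^\top\hat x/M)\le\mathbb E_H(\Sigma'_{ij})^++2\nu+1/M=O(\xi^{1/4}).$$

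Together with $|a^\top(\mu-x)|\le\xi M$, this proves the second bound. ∎

## G Analysis of the Full Algorithm

We prove the ratio in Theorem 4.5. We may assume that $\varepsilon$ is small. If $k$ is bounded in terms of $\varepsilon$, then $K$ has constant size, and exhaustive search in $K$ suffices by Lemma 4.2 and (3). So let $k$ be large.

Take $T$ from Lemma 4.2, and let $x$ indicate all copies of its points. Then $\bar g(x)=f(T)$ and $a^\top x=k$. By (2), $\bar\partial(x)\le\operatorname{cut}(T)\le cf(T)$. The events of Lemmas 4.2 and 4.4 hold together with probability at least $p_0/2$, and we condition on them.

Given $\hat x$, points join $S_0$ independently. So $f(S_0)$ has mean $\bar g(\hat x)$, while $|S_0|$ has mean $a^\top\hat x$ and variance at most $M$. With $\xi=\varepsilon^{16}$ and $M=O(k/\varepsilon)$, the two lemmas give

$$\mathbb E f(S_0)\ge(1-\lambda c)f(T)-O(\varepsilon k),\qquad \mathbb E\big||S_0|-k\big|\le O(\varepsilon^2M)+\sqrt M=O(\varepsilon k).$$

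Each step of the size correction loses at most $1$. Recall that points outside the top $k$ have utility at most $1$. A set of more than $k$ points contains such a point, so a deletion loses at most $1$. An addition loses nothing if $c\le1$. If $k\le n/2$, a set of fewer than $k$ points misses some point outside the top $k$. The added point $v$ then loses at most $d(v)-u(v)\le u(v)\le1$.

By (3), $k=U\le4\,\mathrm{OPT}$. The corrected set $S$ therefore satisfies

$$\mathbb E[\mathrm{OPT}-f(S)]\le(\lambda c+C\varepsilon)\,\mathrm{OPT}$$

for an absolute constant $C$. Since $\mathrm{OPT}-f(S)\ge0$, Markov's inequality gives $f(S)\ge(1-\lambda c-(C+1)\varepsilon)\,\mathrm{OPT}$ with conditional probability at least $\varepsilon$.

A trial thus succeeds with probability at least $\varepsilon p_0/2$, and the best of $O_\varepsilon(\log n)$ independent trials succeeds with probability at least $1-1/n$. Running the algorithm with $\varepsilon/(C+1)$ in place of $\varepsilon$ completes the proof. ∎
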